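# Near-Minimax Convergence of Soft-Constrained Neural Networks for Density Estimation without Assumptions on Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** The soft-constrained neural network for density estimation (SC-NN-4pdf) fits a rectified and normalized perceptron to nearest-neighbor targets. Its known convergence theorem assumes a condition meant to exclude local minima, uses an architecture that depends on the unknown density, and gives no rate. We remove these three limitations by adding a warm-up of the targets and a weight decay to the training algorithm. Backpropagation on all the weights, from a data-independent initialization and without early stopping, is then consistent for every nonpaltry density. For Hölder smoothness $\beta\le2$ in dimension $d$, its clipped output attains the minimax rate $n^{-2\beta/(2\beta+d)}$ in density-weighted squared error, up to one logarithm. With Parzen targets this holds for every $\beta$, and a variant attains the exact minimax rate adaptively. The optimization error is included in all the bounds.

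**Keywords:** soft-constrained neural network; density estimation; backpropagation; continuation method; minimax rate

## 1. Introduction

A neural estimate of a probability density function (pdf) has to be non-negative, integrate to one, and be learned without labels. Trentin's SC-NN-4pdf [1] meets these demands through a rectified output, a normalization backed by a soft constraint, and targets supplied by the $k$-nearest-neighbor ($k$-NN) rule. Its theory is due to Trentin [2], whose Theorem 2 asserts that backpropagation (BP) eventually comes within a prescribed $L^2$ distance of the true pdf. The architecture there depends on that pdf and on the precision, and the rate is left open. Moreover, a condition of Gori and Tsoi [3] on the deltas of the network is assumed at every sample size, in order to rule out local minima. The difficulty is real. Any network that has unit integral, is negative before rectification at some patterns, and fits the other targets exactly is a local minimizer of the criterion.

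Other work does not settle the matter. Parzen neural networks [4] use kernel targets, and the closest quantitative result, by Bos and Schmidt-Hieber [5], concerns targets of this kind. For Hölder pdfs it bounds the density-weighted risk of a deep network by $n^{-2\beta/(2\beta+d)}\log^5n$ plus an optimization error that is not controlled. The sample is split, and the estimate is not normalized. Xu and Yang [6] obtain a single logarithm for a global minimizer of a penalized likelihood, when the pdf is bounded away from zero. The bound of Dang and Entoma [7] is conditional on the training loss achieved. Rates that include the optimization error are known in regression [8,9], but for a linear output unit, which makes the loss convex in the output weights. Rectification and normalization each destroy this convexity, however wide the network is.

We prove an oracle inequality for the network that training actually returns, with the rectifier, the normalization, the soft constraint and the original targets all in place. To our knowledge, no such result was available. The price is a specified wide initialization, a weight decay, and a warm-up that moves the targets from the constant 1 to their final values. Warm-ups of this sort are continuation methods [10], familiar from curriculum learning [11]. Our argument does not track a global minimizer. It shows that, at every nearly stationary point of low loss, the derivative of the excess loss with respect to the warm-up parameter is controlled by the excess loss itself.

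Section 2 fixes the model and the algorithm. We then study the functions that the network can model (Section 3.1), the targets (Section 3.2), and convergence (Section 3.3). Section 4 discusses the limits of the results.

## 2. Materials and Methods

Let $x_1,\dots,x_n$ be drawn independently from a pdf $p$ on $S=[0,1]^d$, with law $P$. Unmarked integrals are Lebesgue integrals over $S$. We write $\langle\varphi,\psi\rangle_n=n^{-1}\sum_i\varphi(x_i)\psi(x_i)$, with norm $\|\cdot\|_n$, and use the same notation for vectors indexed by the sample. The norm of $L^2(P)$ is $\|\cdot\|_P$.

Fix an integer $r>(d+1)/2$ and let $H=W^{r,2}(S)$ be the Sobolev space. Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $d$, $r$ and the quantities $B,\beta,L,p_0$ introduced below. The sample size is assumed to exceed such a constant.

Let $\sigma$ be the logistic sigmoid and $\sigma_\theta(x)=\sigma(\theta\cdot(x,1))$. The network with weights $w=(a_0,\dots,a_m,\theta_1,\dots,\theta_m)$ computes
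$$u=a_0+\sum_{j=1}^ma_j\sigma_{\theta_j},\qquad Z=\int R(u),\qquad f=R(u)/Z .$$
Here $R(z)=z_+$ for $|z|\ge\zeta$, and $R(z)=(z+\zeta)^2/(4\zeta)$ for $|z|<\zeta$. We treat two cases together: the ReLU of [2], with $\zeta=0$ and $R'(0)=0$, and the rounded ReLU with $\zeta=1/n$. The criterion of [1,2] is
$$\mathcal L(w)=\frac12\sum_i(y_i-f(x_i))^2+\frac\rho2(1-Z)^2. \tag{1}$$

We consider two kinds of targets.

* The *$k$-NN targets* of [1,2] are $y_i=k/(nV_i)$, where $V_i$ is the volume of the smallest closed ball centered at $x_i$ that contains $k$ other patterns. Those papers take $k\asymp\sqrt n$.
* The *Parzen targets* are $y_i=(n^{-1}\sum_{j\ne i}\kappa(x_i,x_j))_+$, where $\kappa(x,x')=\frac nk\prod_{l=1}^dK(\pm(n/k)^{1/d}(x'_l-x_l))$. The sign is $+$ exactly when $x_l\le1/2$. The fixed bounded function $K$ is supported on $[0,1]$, has unit integral, and has vanishing moments of orders $1,\dots,r$.

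### 2.1. The Training Algorithm

The initial vector $w^0$ has output weights $a^0=(1,0,\dots,0)$. Its hidden weights are drawn independently from the law $\Pi$ of $\gamma(\mathbf e,-b)$. Here $\mathbf e$ is uniform on the unit sphere, $b$ is standard Cauchy, $\Pr(\gamma>t)=t^{-\tau}$ for $t\ge1$ with $\tau=2r-d-1$, and the three are independent.

On weight vectors we use the inner product $(z,z')_m=m\,z\cdot z'$, with norm $|\cdot|_m$. The corresponding gradient $\nabla$ is the usual BP gradient divided by $m$. For $s\in[0,1]$, put $y^s=1-s+sy$ and
$$J_s(w)=\frac12\|f-y^s\|_n^2+\frac12(1-Z)^2+\frac\mu2|w-w^0|_m^2, \tag{2}$$
with $J_s=\infty$ if $Z=0$. Thus $J_1$ is $\mathcal L/n$ with $\rho=n$, plus a weight decay. Throughout,
$$\mu=h^{2r},\qquad \log n\le h^{-d}\le n,\qquad \log^2n\le k\le2^{-d}n,\qquad m\ge n^{(4d+6)(2r+3)} . \tag{3}$$

A *BP step* replaces $w$ by $w-\eta\nabla J_s(w)$, where $\eta$ is the largest of $1,\frac12,\frac14,\dots$ that lowers $J_s$ by at least $\frac\eta2|\nabla J_s(w)|_m^2$ (Armijo's rule [12]). Integrals are taken to be exact.

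Training has stages $\nu=1,\dots,n$. Stage $\nu$ applies BP steps to $J_{\nu/n}$ until $|\nabla J_{\nu/n}|_m\le n^{-r-1}$. Afterwards BP may continue on $J_1$ indefinitely, and $f_t$ denotes the pdf computed after $t\ge0$ further steps. If a stage or a line search fails to end, we set $f_t=1$.

**Lemma 1.** *If a stage starts with $J_s\le1/8$, then BP steps on $J_s$ are well defined from then on, and the stage ends after finitely many of them. For $\zeta=1/n$, it ends after at most $n^C$ steps.*

**Proof.** The set $\{J_s\le1/8\}$ is compact, and $Z\ge1/2$ on it.

Let $\zeta=0$. Where $Z>0$, the analytic function $u$ vanishes only on a null set, so $Z$ is $C^1$ in $w$ by dominated convergence. After expanding the square in (2), the only term that is not $C^1$ is $-\langle y^s,u_+\rangle_n/Z$. Since $y^s\ge0$, this term is the minimum over $I\subseteq\{1,\dots,n\}$ of $-(nZ)^{-1}\sum_{i\in I}y^s_iu(x_i)$. Hence $J_s$ is a minimum of finitely many $C^1$ functions, and BP uses the gradient of one that attains the minimum. These gradients are uniformly continuous near the compact set. So every line search ends, and the accepted $\eta$ is bounded below while $|\nabla J_s|_m>n^{-r-1}$. Each such step lowers $J_s$ by a fixed amount.

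Let $\zeta=1/n$. Within a small constant distance of the compact set we have $Z\ge1/4$, and $u$ and its first two derivatives in $w$ are bounded by $n^C$. So are $\|y^s\|_n$ and the Lipschitz constant of $R'$. Thus $\nabla J_s$ is bounded by $n^C$ and $n^C$-Lipschitz there, and the accepted $\eta$ is at least $n^{-C}$. □

## 3. Results

### 3.1. Modeling Capabilities

**Definition 1.** Following [2,4], a pdf is *nonpaltry* if it is continuous on $\mathbb R^d$ and vanishes outside $S$. Let $\mathcal P_\beta(L)$ be the set of pdfs on $S$ whose Hölder norm of order $\beta$ is at most $L$. Let $\mathcal P^0_\beta(L)$ be the set of nonpaltry pdfs that satisfy this bound on all of $\mathbb R^d$.

For a vector $z$ of output weights, write $u_z=z_0+\sum_jz_j\sigma_{\theta_j}$, with the hidden weights of $w$. The next theorem says that $|z|_m$ acts as a Sobolev norm. It uses the small movement of hidden weights in wide networks [13] and the Fourier-slice representation of ridge functions (see [14,15] for sigmoidal versions).

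**Theorem 1.** *With probability at least $1-C/n$, the following hold for all $w$ with $|w-w^0|_m\le n^r$.*

*(i) For each $v\in H$ there is $z$ with $|z|_m\lesssim\|v\|_H$ and $\|u_z-v\|_\infty\lesssim n^{-r-1}\|v\|_H$.*

*(ii) For each $z$ there is $v\in H$ with $\|v\|_H\lesssim|z|_m$ and $\|u_z-v\|_\infty\lesssim n^{-r-1}|z|_m$.*

**Proof.** We first show that $T\alpha=E[\alpha(\theta)\sigma_\theta]$ maps $L^2(\Pi)$ boundedly onto $H$. The Fourier transform of $\sigma'$ is $\omega(t)=\pi t/\sinh\pi t$, and $|\omega'|\le\pi\omega$. Put
$$\Lambda(t)=E\,\omega(t/\gamma)^2=\tau|t|^{-\tau}\int_0^{|t|}\omega(y)^2y^{\tau-1}dy\asymp(1+|t|)^{-\tau}.$$
Let $G_{\gamma,\mathbf e}(b)=\alpha(\theta)/(\pi(1+b^2))$. For a test function $\varphi$, Plancherel's identity along $\mathbf e$ gives, in the sense of distributions,
$$\int_{\mathbb R^d}\varphi\,\nabla_xT\alpha=\frac1{2\pi}E_{\gamma,\mathbf e}\Big[\mathbf e\int_{\mathbb R}\hat G_{\gamma,\mathbf e}(t)\,\omega(t/\gamma)\,\overline{\hat\varphi(t\mathbf e)}\,dt\Big]. \tag{4}$$
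By the Cauchy–Schwarz inequality and polar coordinates, the squared length of (4) is at most
$$C\|\alpha\|_{L^2(\Pi)}^2\int_{\mathbb R^d}|\hat\varphi(y)|^2|y|^{1-d}(1+|y|)^{-\tau}dy .$$
For $\varphi$ supported in a fixed ball containing a neighborhood of $S$, this integral is $\lesssim\|\varphi\|^2_{W^{1-r,2}(\mathbb R^d)}$. Indeed $1-d-\tau=2(1-r)$, and $\sup_{|y|\le1}|\hat\varphi(y)|\lesssim\|\varphi\|_{W^{1-r,2}(\mathbb R^d)}$. Since also $|T\alpha|\le\|\alpha\|_{L^2(\Pi)}$, duality shows that $T$ is bounded into $H$.

Given $v\in H$, extend it to a compactly supported element of $W^{r,2}(\mathbb R^d)$, and define a real $\alpha$ by
$$\hat G_{\gamma,\mathbf e}(t)=c_d\,it|t|^{d-1}\hat v(t\mathbf e)\,\omega(t/\gamma)/\Lambda(t).$$
The logarithmic derivative of $\omega(t/\gamma)/\Lambda(t)$ is bounded by $3\pi$. Therefore
$$\|\alpha\|^2_{L^2(\Pi)}=\frac12E\int_{\mathbb R}(|\hat G|^2+|\hat G'|^2)\,dt\lesssim\int_{\mathbb R^d}(|\hat v|^2+|\nabla\hat v|^2)(1+|y|)^{2r}dy<\infty .$$
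For the appropriate constant $c_d$, (4) gives $\nabla_xT\alpha=\nabla_xv$. Constants lie in the range of $T$, because $T1=1/2$ by symmetry. So $T$ is onto, and by the open mapping theorem each $v$ has a preimage of norm $\lesssim\|v\|_H$.

We now pass to finite width. Partition $[-\ell,\ell]^{d+1}$ into $O(\ell^{2d+2})$ cubes of side at most $1/\ell$. The complement has $\Pi$-mass $O(\ell^{-1/2})$. On these cells, the expected total variation distance between $\Pi$ and the empirical law of the $\theta^0_j$ is $O(\ell^{d+1}m^{-1/2})$. Given $w^0$, couple a uniform index $I$ with $\theta\sim\Pi$ so that $\theta_I^0$ and $\theta$ share a cell as often as possible. With $\ell=m^{1/(2d+3)}$, the cost
$$E\big[\|\sigma_{\theta^0_I}-\sigma_\theta\|_\infty^2\mid w^0\big]$$
has mean $O(m^{-1/(4d+6)})$. By (3) and Markov's inequality, it is at most $n^{-2r-2}$ with probability at least $1-C/n$.

Fix such a $w^0$. For (i), write $v=T\alpha$ and take $z_0=0$ and $z_j=E[\alpha(\theta)\mid I=j]/m$. For (ii), take $v=T\alpha$ with $\alpha(\theta)=E[mz_I\mid\theta]$, and note that $|z_0|\le|z|_m/\sqrt m$. Jensen's inequality gives the norm bounds, and the Cauchy–Schwarz inequality gives the error bounds at $w^0$. Moving the hidden weights to those of $w$ changes $u_z$ by at most $C|z|_mn^r/m$. □

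### 3.2. Properties of the Targets

The targets depend on one another and on the patterns. The following definition isolates what we need from them.

**Definition 2.** Non-negative targets are *$(B,\vartheta)$-regular* if $p\le B-1$, $\Pr(\max_iy_i>B)\le B/n$, and there is a kernel $\kappa$ with
$$|\kappa|\le Bn/k,\qquad \sup_x\int|\kappa(x,\cdot)|\,dP\le B,\qquad\sup_x\int|\kappa(\cdot,x)|\,dP\le B,$$
such that $E\|y-p-\varepsilon\|_n^2\le\vartheta$, where
$$\varepsilon_i=\frac1n\sum_{j\ne i}\Big(\kappa(x_i,x_j)-\int\kappa(x_i,\cdot)\,dP\Big). \tag{5}$$

Let $\Omega_0$ be the event that all row and column sums of $(|\kappa(x_i,x_j)|/n)_{i\ne j}$ are at most $2B$. Chernoff's bound gives $\Pr(\Omega_0^c)\le2ne^{-k/3}$.

Given $x_1$, the terms of $\varepsilon_1$ are independent, centered and bounded by $2B/k$, with total variance at most $B^2/k$. Hence
$$E[\varepsilon_1^4\mid x_1]\lesssim k^{-2},\qquad E\big[\varepsilon_1^21_{\{p(x_1)\le17|\varepsilon_1|\}}\big]\le17\int E\big[|\varepsilon_1|^3\mid x_1=x\big]dx\lesssim k^{-3/2}. \tag{6}$$

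**Lemma 2.** *In each of the following cases the targets are $(B,\vartheta)$-regular, with $B$ depending only on $d$, $r$ and an upper bound for $p$.*

*(a) For $k$-NN targets and nonpaltry $p$, with $\vartheta\to0$ if $k/n\to0$.*

*(b) For $k$-NN targets and $p\in\mathcal P^0_\beta(L)$, $\beta\le2$, with $\vartheta\lesssim k^{-3/2}+(k/n)^{2\beta/d}+(k/n)^{3\beta/(\beta+d)}$.*

*(c) For Parzen targets and $p\in\mathcal P_\beta(L)$, $\beta\le r$, with $\vartheta\lesssim k^{-3/2}+(k/n)^{2\beta/d}$.*

**Proof.** For (a) and (b) we use a linearization of Bahadur type [16]. Let $q=k/n$, let $M(x,t)$ be the $P$-mass of the closed ball with center $x$ and radius $t$, and put
$$\kappa(x,x')=q^{-1}p(x)1_{\{M(x,|x'-x|)\le q\}}.$$
Then $\int\kappa(x,\cdot)dP=p(x)$. Stone's cone lemma [17, Lemma 6.2] states that $P\{x:M(x,|x'-x|)\le q\}\le C_dq$ for every $x'$, which bounds $\int\kappa(\cdot,x')dP$.

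Given $x_1=x$, the variables $M(x,|x_j-x|)$, $j\ge2$, are independent and uniform. Let $U$ be the $k$-th smallest of them, and let $N$ count those not exceeding $q$. The law of $U$ is Beta$(k,n-k)$. So $U/q$ has bounded moments of each fixed order, positive or negative, and $z=1-U/q$ satisfies $Ez^8\lesssim k^{-4}$.

If $\bar p$ is the mean of $p$ over the $k$-NN ball, then $y_1=\bar p\,q/U$. Since $\Pr(U<q/2)\le e^{-k/6}$, the condition on $\max_iy_i$ holds. Moreover,
$$y_1-p(x)-\varepsilon_1=\frac qU(\bar p-p(x))+p(x)\Big(\frac qU-\frac Nk-\frac1n\Big).$$

Given $U>q$, the count $N$ is binomial$(k-1,q/U)$. Given $U\le q$, the count $N-k$ is binomial$(n-1-k,(q-U)/(1-U))$, so that $E[N/k\mid U]=1+z+O(z^2+1/n)$, while $q/U=1+z+z^2q/U$. In both cases, $N/k-q/U$ has conditional variance at most $|z|/k$ and conditional mean $O((z^2+1/k)(1+q/U))$. Thus $E(q/U-N/k)^2\lesssim k^{-3/2}$.

It remains to bound $E[(q/U)^2(\bar p-p(x_1))^2]$. In case (a), the radius of the ball tends to zero in probability wherever $p(x)>0$. The claim follows from continuity, bounded convergence and the Cauchy–Schwarz inequality.

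In case (b), by symmetry of the ball, the mean of $p$ over a ball of any radius $t$ about $x$ is $p(x)+O(t^\beta)$. Put $U_*=U^{\beta/(\beta+d)}$ and let $C_1$ be large.

* If $p(x)\ge C_1U_*$, a ball of radius $C(U/p(x))^{1/d}$ has mean at least $p(x)/2$ and mass above $U$. Hence $|\bar p-p(x)|\lesssim(U/p(x))^{\beta/d}$.
* Otherwise, with $t$ the $k$-NN radius, $\bar p\lesssim\min(p(x)+t^\beta,Ut^{-d})\lesssim U_*$.

Since $t\mapsto t^{1-2\beta/d}$ is monotone, both cases give $p(x)(\bar p-p(x))^2\lesssim U^{2\beta/d}+U_*^3$. Multiplying by $(q/U)^2$ and integrating over $U$ and $x\in S$ proves (b).

For (c), take the Parzen kernel itself. The bounds on $\kappa$ are immediate, and the targets are bounded on $\Omega_0$, so it suffices to enlarge $B$. The support of $\kappa(x,\cdot)$ lies in $S$, and Taylor's formula gives $\int\kappa(x,\cdot)dP=p(x)+O(q^{\beta/d})$. Thus $y=(p+\varepsilon)_++O(q^{\beta/d}+1/n)$. Finally, $(p+\varepsilon)_-\le|\varepsilon|1_{\{p\le|\varepsilon|\}}$, and (6) applies. □

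Fix a function $g$ with $0\le g\le B$, and put
$$g_s=1-s+sg,\qquad [v]=\min(v_+,17B),\qquad\delta=(nh^d)^{-1/2}.$$
The next lemma follows the peeling and chaining scheme of penalized least squares [18]. Talagrand's inequality replaces the independence of the errors.

**Lemma 3.** *For regular targets, the following holds with probability at least $1-C/n$. For all $v\in H$, all $s\in\{0,1/n,\dots,1\}$, and $\varphi$ equal to $[v]-g_s$ or to $\max([v]-g_s,-[v])$,*
$$\big|\|\varphi\|_P-\|\varphi\|_n\big|\lesssim h^r\|v\|_H+\delta,\qquad|\langle\varepsilon,\varphi\rangle_n|\lesssim\delta\,(\|\varphi\|_n+h^r\|v\|_H+\delta). \tag{7}$$

**Proof.** We first show that, for a fixed bounded $\varphi$, any $\varsigma\ge\|\varphi\|_P$ and any $\ell\ge1$,
$$\Pr\big(\Omega_0,\ \|\varphi\|_n\le3\varsigma,\ |\langle\varepsilon,\varphi\rangle_n|>C\varsigma\sqrt{\ell/n}\big)\le Ce^{-\ell}. \tag{8}$$
Splitting into positive and negative parts, we may assume $\varphi,\kappa\ge0$. By (5), $n\langle\varepsilon,\varphi\rangle_n=W-W'$, where
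$$W=\frac1n\sum_{i\ne j}\varphi(x_i)\kappa(x_i,x_j),\qquad W'=\frac{n-1}n\sum_i\varphi(x_i)\int\kappa(x_i,\cdot)\,dP .$$
For two samples $\mathbf x,\mathbf x'$, we have $W(\mathbf x)-W(\mathbf x')\le\sum_i\alpha_i1_{\{x_i\ne x_i'\}}$, with
$$\alpha_i=\frac1n\sum_{j\ne i}\big(\varphi(x_i)\kappa(x_i,x_j)+\varphi(x_j)\kappa(x_j,x_i)\big).$$
The event $\mathcal O=\Omega_0\cap\{\|\varphi\|_n\le3\varsigma\}$ has probability at least $3/4$. On it, Schur's test gives $\|\alpha\|_2\le12B\varsigma\sqrt n$.

Talagrand's inequality [19] states that $\Pr(\mathcal A)\Pr(d_T(\mathbf x,\mathcal A)\ge t)\le e^{-t^2/4}$ for product measures, where
$$d_T(\mathbf x,\mathcal A)=\sup_{\|\alpha\|_2\le1}\inf_{\mathbf x'\in\mathcal A}\sum_i|\alpha_i|1_{\{x_i\ne x_i'\}}.$$
It yields
$$\Pr(W\le a)\Pr(\mathcal O,\,W\ge a+t)\le e^{-ct^2/(n\varsigma^2)}.$$
Taking first $a$ and then $a+t$ to be a median shows that, on $\mathcal O$, $W$ has sub-Gaussian tails of scale $\varsigma\sqrt n$ about its median. The same argument applies to $W'$, with $\alpha_i=B\varphi(x_i)$.

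The difference $W-W'$ is $1/n$ times a centered U-statistic sum. Its kernel has second moment at most $B^2\varsigma^2n/k$. Its only nonzero first-order projection has variance at most $B^2\varsigma^2$, again by Schur's test. Hoeffding's variance formula gives $E(W-W')^2\lesssim n\varsigma^2$. The two medians therefore differ by $O(\varsigma\sqrt n)$, and (8) follows.

On $\Omega_0$, (7) is trivial if $h^r\|v\|_H\ge\sqrt n$. Otherwise, fix $s$, one of the two forms of $\varphi$, and a dyadic $t\in[\delta,n]$. Let $\mathcal V$ be the class of the corresponding $\varphi$ with $h^r\|v\|_H\le t$.

The unit ball of $H$ has sup-norm entropy $O(\epsilon^{-d/r})$ at scale $\epsilon$ [20], and $v\mapsto\varphi$ is 1-Lipschitz in the sup norm. So every subclass of $\mathcal V$ has internal $2^{-j}t$-nets of log-cardinality $O(2^{jd/r}h^{-d})$, for $j\ge0$. Bernstein's inequality for $\varphi^2$ on the coarsest net shows that $|\|\varphi\|_n-\|\varphi\|_P|\lesssim t$ throughout $\mathcal V$, except with probability $O(n^{-3})$. Here we used $h^{-d}\ge\log n$.

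Now chain over $\{\varphi\in\mathcal V:\|\varphi\|_P\le t\}$. Apply (8) to the coarsest net with $\varsigma=Ct$ and $\ell=Ch^{-d}$. Apply it to the links at level $j$ with $\varsigma=3\cdot2^{-j}t$ and $\ell=C2^{jd/r}h^{-d}$. On $\Omega_0$, outside a further event of probability $O(n^{-3})$,
$$|\langle\varepsilon,\varphi\rangle_n|\lesssim t\delta\sum_{j\ge0}2^{-j(1-d/2r)}\lesssim t\delta .$$
Take a union bound over the $O(n\log n)$ choices made above. The two claims follow by choosing $t\asymp h^r\|v\|_H+\delta$ and $t\asymp\|\varphi\|_P+h^r\|v\|_H+\delta$, respectively. □

### 3.3. Asymptotic Convergence and Its Rate

Let $\hat p_t=\min(f_t,B)$. The clipping is applied after training and plays no part in it.

**Theorem 2.** *Let the targets be $(B,\vartheta)$-regular, and train the network as in Section 2.1. For any pdf $g\in H$, put*
$$\Theta=\|g-p\|_\infty^2+h^{2r}\|g\|_H^2+\frac1{nh^d}+k^{-3/2}+\vartheta .$$
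*With probability at least $1-C\Theta$, Lemma 1 applies to every stage. Moreover,*
$$E\sup_{t\ge0}\|\hat p_t-p\|_P^2\le C\,\Theta\log(e+1/\Theta). \tag{9}$$
*If $p\ge p_0>0$ on $S$, the logarithm can be omitted.*

**Proof.** We may assume that $\Theta$ is below a small constant. Then $\|g-p\|_\infty\le1/2$ and $g\le B$. Note that $\|g\|_H\ge1$, since $g$ is a pdf.

*Step 1: a good event.* Put $\xi=y-g$ and
$$\Delta=\delta^2+\mu\|g\|_H^2+\|g-p\|_\infty^2+\|\xi-\varepsilon\|_n^2+\|\xi1_{\{|\xi|>g/8\}}\|_n^2\ \ge\ 1/n .$$
Consider a pattern with $|\xi|>g/8$. If $|\varepsilon|\le|\xi-\varepsilon|+\|g-p\|_\infty$, then $\xi^2\lesssim(\xi-\varepsilon)^2+\|g-p\|_\infty^2$. Otherwise $|\xi|\le2|\varepsilon|$ and $p\le17|\varepsilon|$. So Definition 2 and (6) give $E\Delta\lesssim\Theta$.

Let $\Omega$ be the event on which the conclusions of Theorem 1 and Lemma 3 hold, $\max_iy_i\le B$, $\|\varepsilon\|_n^2\le1/32$, and $\Delta\le c_0$. The constant $c_0\le1/32$ is chosen in Step 5, and the constants in Steps 2–4 do not depend on it. By Markov's inequality and the fourth moment in (6), $\Pr(\Omega^c)\lesssim\Theta$. From now on we work on $\Omega$, where $|\xi|\le B$, $\|\xi\|_n^2\le1/8$ and $\|g\|_H\le n^r$.

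*Step 2: the excess loss.* Define
$$\psi=f-g_s,\qquad\chi=\max(\psi,-f),\qquad Q=\mu|a-a^0|_m^2,$$
$$\mathcal E=\|\psi\|_n^2+(1-Z)^2+\mu|w-w^0|_m^2 .$$
The residual is $\varrho=f-y^s=\psi-s\xi$. The excess loss is
$$F(s,w)=J_s(w)-\tfrac12s^2\|\xi\|_n^2=\tfrac12\mathcal E-s\langle\xi,\psi\rangle_n .$$

Suppose that $s$ is a multiple of $1/n$ and $J_s(w)\le1/8$. Then $|Z-1|\le1/2$, $\|\varrho\|_n\le1/2$ and $|w-w^0|_m\le n^r$. By Theorem 1(ii) with $z=a-a^0$, the function $v=u/Z$ is uniformly within $O(1/n)$ of some $\tilde v$ with $\|\tilde v\|_H\lesssim1+|a-a^0|_m$. Also $f=v_++O(1/n)$.

Let $\bar\psi,\bar\chi$ be defined like $\psi,\chi$, with $[f]$ in place of $f$. Lemma 3 for $\tilde v$ applies to them up to errors $O(1/n)$. For $\varphi\in\{\psi,\chi\}$ we have $|\bar\varphi|\le|\varphi|$. We also have $|\xi(\varphi-\bar\varphi)|\le\varphi^2/16$, because $\varphi\ge16B$ wherever $\varphi\ne\bar\varphi$. Writing $\xi=\varepsilon+(\xi-\varepsilon)$ and using Young's inequality, we obtain
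$$\|\bar\psi\|_P^2\lesssim\mathcal E+\Delta,\qquad|\langle\xi,\varphi\rangle_n|\le\tfrac18(\|\varphi\|_n^2+Q)+C\Delta\quad(\varphi=\psi,\chi). \tag{10}$$
In particular,
$$\mathcal E\le\tfrac83F+C\Delta . \tag{11}$$

*Step 3: the derivative along the warm-up.* Suppose in addition that $s<1$ and $|\nabla J_s(w)|_m\le n^{-r-1}$. Put $A=R'(u)$ and $D=1-A$, so that $D$ marks the region where the output unit is inactive. By the definition of $R$,
$$f\le2/n\ \text{ where }D>0,\qquad|f-v|\le2/n\ \text{ where }A>0. \tag{12}$$
Define
$$\lambda=\langle\varrho,f\rangle_n+Z(1-Z),\qquad\Gamma(\varphi)=\langle\varrho,A\varphi\rangle_n-\lambda\int A\varphi .$$
Then $|\lambda|\lesssim1$ and $|\Gamma(\varphi)|\lesssim\|\varphi\|_\infty$. Differentiating (2) along a vector $z$ of output weights gives
$$(\nabla J_s,z)_m=Z^{-1}\Gamma(u_z)+\mu(a-a^0,z)_m .$$
The left side is $O(1/n)$ whenever $|z|_m\lesssim n^r$.

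We use two directions. The first represents $g-1$ as in Theorem 1(i). The second is $a-a^0+z'$, where $z'$ represents $1-Zg_s$; for it, $u_z=Z(v-g_s)+O(1/n)$. Both representing vectors have norm $\lesssim\|g\|_H$. Hence
$$|\Gamma(g-1)|\lesssim Q+\Delta,\qquad\Gamma(v-g_s)\le-\tfrac12Q+C\Delta. \tag{13}$$

We have $\partial_sF=-\langle\varrho,g-1\rangle_n-\langle\xi,\psi\rangle_n$. Since $\int(g-1)=0$, this can be rewritten as
$$\partial_sF=-\Gamma(g-1)-\langle\xi,\psi\rangle_n-\langle\varrho,D(g-1)\rangle_n+\lambda\int D(g-1).$$
The first two terms are $O(\mathcal E+\Delta)$, by (13) and (10).

For the other two, consider the set $\mathcal D=\{D>0,\ g>1\}$. On it, $\psi=\bar\psi\le-1/2$ and $p\ge1/2$. So $\mathcal D$ contains at most a fraction $4\|\psi\|_n^2$ of the patterns, and its volume is at most $8\|\bar\psi\|_P^2$. Using $0\le y^s\le B$ and (12), we get
$$-\langle\varrho,D(g-1)\rangle_n\le4B^2\|\psi\|_n^2+2B/n,$$
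$$\lambda\int D(g-1)\le8B\lambda_+\|\bar\psi\|_P^2+\lambda_-\int D .$$
Altogether,
$$\partial_sF\le C(\mathcal E+\Delta)+\lambda_-\int D. \tag{14}$$

If $p\ge p_0$, we may assume $g\ge p_0/2$. Then $\bar\psi\le-p_0/4$ wherever $D>0$, so $\int D\lesssim\|\bar\psi\|_P^2$. In that case the last term of (14) is absorbed by the first.

*Step 4: inactive regions of low density.* In general $\int D$ need not be small, because the data do not see the region where $p$ vanishes. We claim that nevertheless
$$(1-s)\,\lambda_-\int D\le C\Delta. \tag{15}$$
Assume $\lambda<0$. Both $f$ and $g_s$ are pdfs, so (12) gives $\int A\psi=-\int D\psi=\int Dg_s+O(1/n)$. Therefore
$$\Gamma(v-g_s)=\langle\varrho,A\psi\rangle_n+\lambda_-\int Dg_s+O(1/n).$$
Since $g_s\ge1-s$, (13) yields
$$(1-s)\lambda_-\int D\le-\tfrac12Q-\langle\psi,A\psi\rangle_n+s\langle\xi,A\psi\rangle_n+C\Delta. \tag{16}$$

For $\zeta=0$, the function $A\psi$ is discontinuous in $u$, so we replace it by $\chi$ in the noise term. We have $|\chi|\le\min(|\psi|,f)$. By (12), $|D\chi|\le2/n$ and $\|\chi\|_n^2\le\langle\psi,A\psi\rangle_n+4/n^2$.

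Where $\chi\ne\psi$ we have $f<g_s/2$, and so $|\psi|\ge sg/2$ and $|\psi-\chi|\le|\psi|$. If $|\xi|\le g/8$ at such a pattern, then $s|\xi|\le|\psi|/4$. Thus, at every pattern,
$$s|\xi|\,|\psi-\chi|\le\tfrac14\psi^2+\xi^21_{\{|\xi|>g/8\}} .$$
Write $A\psi=\chi-D\chi+A(\psi-\chi)$ and apply (10) to $\chi$. This gives
$$s\langle\xi,A\psi\rangle_n\le\tfrac38\langle\psi,A\psi\rangle_n+\tfrac18Q+C\Delta .$$
Substitution in (16) proves (15).

*Step 5: induction over the stages.* The function $F$ is quadratic in $s$, with $\partial_s^2F=\|g-1\|_n^2+2\langle g-1,\xi\rangle_n=O(1)$. Combine this with (11), (14), (15) and $|\lambda|\lesssim1$. At every $(s,w)$ that satisfies the assumptions of Steps 2 and 3,
$$F(s+\tfrac1n,w)\le\Big(1+\frac Cn\Big)F(s,w)+\frac Cn\min\Big(1,\frac\Delta{1-s}\Big). \tag{17}$$
Let $F^*_0=0$, and define $F^*_{\nu+1}$ from $F^*_\nu$ by the right side of (17) with $s=\nu/n$. Then
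$$F^*_\nu\le F^*_n\lesssim\int_0^1\min(1,\Delta/t)\,dt=\Delta\log(e/\Delta).$$
Choose $c_0$ so small that $F^*_n\le1/16$. Recall that $J_s\le F+1/16$ everywhere.

We show by induction that stage $\nu$ ends at a vector $w^\nu$ with $F(\nu/n,w^\nu)\le F^*_\nu$. At the initial vector, $F(0,w^0)=0$ and $\nabla J_0(w^0)=0$. Given the claim for $\nu$, Steps 2 and 3 apply at $(\nu/n,w^\nu)$. By (17), the next stage starts with $F\le F^*_{\nu+1}$, and hence with $J\le1/8$. By Lemma 1 this stage ends, and its steps only lower $F$.

All later steps lower $J_1$, so they keep $J_1\le1/8$ and $F\le F^*_n$. By (10) and (11) with $s=1$,
$$\sup_t\|\hat p_t-p\|_P^2\le\sup_t\|[f_t]-p\|_P^2\lesssim\Delta\log(e+1/\Delta)\qquad\text{on }\Omega .$$
The right side is concave and increasing in $\Delta$, and off $\Omega$ the error is at most $B^2$. Jensen's inequality gives (9). If $p\ge p_0$, the minimum in (17) can be replaced by $\Delta$, and then $F^*_n\lesssim\Delta$. □

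To apply the theorem, take any $g_*\in H$ and put $e_*=\|g_*-p\|_\infty$. The pdf $g=(g_*+e_*)/\int(g_*+e_*)$ has a denominator in $[1,1+2e_*]$. It therefore satisfies $\|g-p\|_\infty\lesssim e_*$ and $\|g\|_H\le\|g_*\|_H+e_*$.

**Corollary 1.** *Use $k$-NN targets with $k/n\to0$, for instance $k\asymp\sqrt n$, and let $nh^d\to\infty$. For every nonpaltry $p$ and every constant $M\ge\|p\|_\infty$,*
$$E\sup_t\|f_t-p\|_{L^1(S)}\to0,\qquad E\sup_t\|\min(f_t,M)-p\|^2_{L^2(S)}\to0 .$$

**Proof.** For fixed $g$, Lemma 2(a) gives $\Theta\to\|g-p\|_\infty^2$. This limit can be made arbitrarily small, so the left side of (9) tends to zero. Since $f_t$ and $p$ are pdfs and $(p-f_t)_+\le p$,
$$\|f_t-p\|_{L^1}=2\int(p-f_t)_+\le2\Big(\int(p-f_t)_+^3\Big)^{1/3}\le2\|\hat p_t-p\|_P^{2/3}.$$
Finally, $(\min(f_t,M)-p)^2\le M|f_t-p|$. □

The clipped output thus meets the mean and variance requirements of [2, Theorem 2] at every precision. One sequence of architectures serves all nonpaltry pdfs, and no condition on local minima is imposed.

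**Corollary 2.** *Let $0<\beta\le r$, $h\asymp n^{-1/(2\beta+d)}$ and $k=\lceil(nh^d)^{2/3}\rceil$. Then*
$$E\sup_t\|\hat p_t-p\|_P^2\lesssim n^{-2\beta/(2\beta+d)}\log n$$
*in each of the following cases.*

*(a) The targets are $k$-NN, $\beta\le2$ and $p\in\mathcal P^0_\beta(L)$. If $d/2\le\beta\le\min(2,3d/2)$, the original choice $k\asymp\sqrt n$ may be used instead.*

*(b) The targets are Parzen and $p\in\mathcal P_\beta(L)$. If also $p\ge p_0>0$, the logarithm can be omitted.*

**Proof.** Extend $p$ to a Hölder function on $\mathbb R^d$. Convolve it at scale $h$ with a smooth, compactly supported kernel of unit integral whose moments of orders $1,\dots,r$ vanish. This gives $g_*$ with $e_*\lesssim h^\beta$ and $\|g_*\|_H\lesssim h^{\beta-r}$.

For the first choice of $k$, we have $k^{-3/2}\lesssim h^{2\beta}$ and $k/n\asymp h^{d+2\beta/3}$. For $k\asymp\sqrt n$, the bound $k^{-3/2}\lesssim h^{2\beta}$ holds when $\beta\le3d/2$, and $k/n\lesssim h^{d+2\beta/3}$ holds when $\beta\ge3d/2$. Less is needed, however: by Lemma 2, it suffices that $k/n\lesssim h^{\max(d,\,2(\beta+d)/3)}$. The first choice always satisfies this. The second has $k/n\asymp h^{\beta+d/2}$ and satisfies it when $\beta\ge d/2$. In all the stated cases $\Theta\lesssim h^{2\beta}$, and Theorem 2 applies. □

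For large $L$, no estimator has worst-case risk of smaller order than $n^{-2\beta/(2\beta+d)}$ on $\mathcal P^0_\beta(L)$ or $\mathcal P_\beta(L)$. This is the classical $L^2$ lower bound [21,22]. It also holds for $\|\cdot\|_P$, because its test densities can be chosen to differ only on a cube where they are bounded below.

Part (a) also shows that the network can improve on its own targets. For $k$-NN targets, $E\varepsilon_1^2\asymp k^{-1}\int p^3$. If $k\asymp\sqrt n$ and $d/2<\beta\le\min(2,3d/2)$, then $\vartheta=o(n^{-1/2})$, so the mean squared error of the targets is of order $n^{-1/2}$. The risk of the network is smaller by a power of $n$.

Two standard devices remove the weight $p$, the logarithm, and the need to know $\beta$. They are mixing with the uniform law [22] and hold-out selection.

**Corollary 3.** *Given $2n$ observations, replace each one independently, with probability $1/2$, by a uniform point of $S$. On the first half, train with Parzen targets and $k=\lceil(nh^d)^{2/3}\rceil$, for each dyadic $h$ with $\log n\le h^{-d}\le n/\log^3n$. Among the outputs $\hat p_0$, let $\hat q$ minimize $\int q^2-\frac2n\sum_{i>n}q(x_i)$. Then, for every $0<\beta\le r$,*
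$$\sup_{p\in\mathcal P_\beta(L)}E\|2\hat q-1-p\|_{L^2(S)}^2\lesssim n^{-2\beta/(2\beta+d)} .$$

**Proof.** The modified observations have pdf $q_*=(1+p)/2\ge1/2$. By Corollary 2(b), one of the $O(\log n)$ candidates, say $q^\circ$, has squared $L^2(S)$ risk of the stated order.

Condition on the first half and apply Bernstein's inequality. With probability at least $1-Ce^{-\ell}\log n$, the hold-out mean of $q-q^\circ$ is within $C(\|q-q^\circ\|_{L^2}\sqrt{\ell/n}+\ell/n)$ of its expectation, for every candidate $q$. On that event, the definition of $\hat q$ and Young's inequality give
$$\|\hat q-q_*\|_{L^2}^2\lesssim\|q^\circ-q_*\|_{L^2}^2+\ell/n .$$
Integrating over $\ell$ adds $O(n^{-1}\log\log n)$, which is negligible. □

## 4. Conclusions

Convergence of the SC-NN-4pdf does not require a criterion free of local minima. With a warm-up and a weight decay, the nearly stationary points that BP visits are accurate with high probability, and further training does not spoil them. This yields consistency for all nonpaltry pdfs. It also answers, for this form of the algorithm, the question about rates raised in [2].

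The results have limits. They do not cover the iteration of [2] without these additions. The $L^2$ statements concern the clipped output, while the raw output is shown to converge in $L^1$. The width is polynomial but far beyond practical sizes, and the number of steps is shown to be polynomial only for the rounded ReLU. The hidden weights move little, so we do not obtain the gains from compositional structure that [5] obtains for global minimizers. Finally, we do not know whether the logarithm in (9), which comes from integrating (15), is necessary for pdfs that vanish.

## Abbreviations

| | |
|---|---|
| BP | Backpropagation |
| $k$-NN | $k$-nearest neighbor |
| pdf | Probability density function |
| ReLU | Rectified linear unit |
| SC-NN-4pdf | Soft-constrained neural network for pdfs |
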